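\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\COST}{COST}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\tr}{tr}

\title{Learning a Representation for $k$-Means:\\ A Short Proof of the Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani and Ben-David bounded the number of clustered examples needed to choose, from a class of mappings, one under which $k$-means nearly reproduces a target clustering. We give a short proof of their bound, with explicit constants. Adding two inequalities shows that the class induces few substantially different clusterings, and Hoeffding's inequality selects among them. Like the original argument, ours loses a constant factor between the uniqueness parameter and the accuracy, and a logarithm of the embedding dimension. The original statement records neither loss. We bring the constant arbitrarily close to $1$, and show by two examples that neither loss can be removed.
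\end{abstract}

\section{INTRODUCTION}

The outcome of $k$-means depends on how the data are embedded in Euclidean space. In the model of \citet{AB15}, an expert clusters a random sample of the data, and a learner uses this advice to pick an embedding from a class $\F$. Their main result (Theorem~5) says that if near-optimal $k$-means solutions are essentially unique under every mapping in $\F$, then
\begin{equation}\label{eq:AB}
\widetilde O\left(\frac{k+\Pdim(\F)+\log(1/\delta)}{\epsilon^2}\right)
\end{equation}
examples suffice. Here $\Pdim$ is a pseudo-dimension for vector-valued functions, and $\widetilde O$ suppresses logarithmic factors.

This paper gives a simpler proof. The learner knows the unlabeled data, so it can discard near-duplicate clusterings before it sees any advice. It then only remains to count the clusterings that are left.

\subsection{Previous Work}

The proof of \citet{AB15} goes through uniform convergence over all of $\F$. It attaches a binary function to every pair of mappings and every permutation, transfers covers of $\F$ to this binary class, and invokes a uniform convergence theorem for covering numbers. The transfer rests on a lemma saying that close mappings induce close clusterings. The proof of that lemma takes up their appendix: it forms a hybrid Voronoi partition from one mapping and the centers of the other, and compares it with each of the two optima. The model is also treated in the thesis of \citet{A18}. We are not aware of a shorter published proof.

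We keep two ideas of \citet{AB15}: uniqueness ties the distance between clusterings to the distance between mappings, and $\F$ can be covered one coordinate at a time. Learning under a known distribution by minimizing the empirical error over a finite net is due to \citet{BI91}. Comparing two embeddings through the cost of a fixed partition is standard in dimension reduction for $k$-means \citep[e.g.,][]{CEMMP15}. One of our examples uses a spectral gap argument of the kind given by \citet{M06}.

\subsection{Contributions}

Our main contribution is the proof in Section~\ref{sec:analysis}. It needs no auxiliary binary class, no uniform convergence theorem for infinite classes, and no analysis of Voronoi cells. Its only outside ingredients are Hoeffding's inequality and the textbook covering bound for real-valued functions, which the original proof also uses.

We also settle how \eqref{eq:AB} has to be read, since the printed statement and its proof differ in two places.
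\begin{itemize}
\item The statement uses one letter $\epsilon$ for both the uniqueness parameter and the accuracy. Following the constants through Lemma~2, Theorem~3 and Theorem~1 of that paper gives accuracy $64\epsilon$. We obtain $(1+c)\epsilon$ for every fixed $c>0$. The bound is false for $c=0$ (Proposition~\ref{prop:eps}).
\item The statement lists $\log k$ and $\log(1/\eta)$ as the hidden factors, where $\eta$ is the other uniqueness parameter. Proposition~2 of that paper divides the covering radius by the embedding dimension $n$, and so hides $\log n$ as well. Our bound has the same three logarithms. It is false without $\log n$ (Proposition~\ref{prop:log}).
\end{itemize}

Section~\ref{sec:setting} recalls the model, Section~\ref{sec:analysis} proves the bound, and Section~\ref{sec:conc} concludes. The appendix contains the two examples, which play no part in the proof of the bound.

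\section{PROBLEM SETTING}\label{sec:setting}

\subsection{Preliminaries}

We write a $k$-clustering of a finite set $X$ as a labeling $C:X\to[k]$. For a nonempty $S\subseteq X$, put
\[
\Delta_S(C,C')=2\min_\sigma\frac{|\{x\in S: C(x)\ne\sigma(C'(x))\}|}{|S|},
\]
where $\sigma$ ranges over the permutations of $[k]$. This equals the symmetric-difference distance of \citet{AB15}, which counts each misplaced point twice. It satisfies the triangle inequality.

As in the original analysis, mappings take values in $(0,1)^n$. The cost of a clustering $P$ under a mapping $f=(f_1,\dots,f_n)$ is
\begin{equation}\label{eq:cost}
\COST(f,P)=\min_{\mu_1,\dots,\mu_k}\frac1{|X|}\sum_{x\in X}\|f(x)-\mu_{P(x)}\|_2^2 .
\end{equation}
The minimum is attained at the cluster means, so the centers may be restricted to $[0,1]^n$. The $k$-means clustering $C^f$ is the minimizer of $\COST(f,\cdot)$.

The pseudo-dimension of a class $H$ of real functions on $X$ is the VC-dimension of the sets $\{(x,t):h(x)>t\}$, $h\in H$. For a class $\F$ of mappings, let $F_i=\{f_i:f\in\F\}$ and $\Pdim(\F)=n\max_i\Pdim(F_i)$. Write $\|h\|_1=\frac1{|X|}\sum_{x\in X}|h(x)|$. We use two classical facts.

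\medskip\noindent\textbf{Hoeffding's inequality} \citep[Theorem~1 and Section~6]{H63}. Take $m$ random variables in $[0,1]$ that are independent, or are sampled without replacement from a finite population. Their average exceeds its expectation by $t$ or more with probability at most $e^{-2mt^2}$. The same bound holds for the lower tail.

\medskip\noindent\textbf{The covering bound} (\citealp{H95}; \citealp[Theorem~18.4]{AnB99}). For $0<r\le1$, a class of functions $X\to[0,1]$ of pseudo-dimension at most $d$ can be covered by at most $(30/r)^d$ balls of $\|\cdot\|_1$-radius $r$.\footnote{The published bound is $e(d+1)(2e/r)^d$, which is at most $(4e^2/r)^d\le(30/r)^d$ for $d\ge1$. A class with $d=0$ has only one member.}

\subsection{Formal Problem Statement}

The learner knows $X$ and $\F$. It receives a uniformly random $m$-element subset $S\subseteq X$, together with the restriction to $S$ of an arbitrary target clustering $C^*$. It returns a mapping $\hat f\in\F$. Ashtiani and Ben-David call the following requirement PAC-SRLK (supervised representation learning for $k$-means).

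\begin{definition}[Sample Complexity]
The number $m_\F(\epsilon,\delta)$ is the least $m_0$ for which some learner achieves
\[
\Delta_X(C^*,C^{\hat f})\le\inf_{f\in\F}\Delta_X(C^*,C^f)+\epsilon
\]
with probability at least $1-\delta$, for every $C^*$ and every sample size $m\ge m_0$.
\end{definition}

\section{ANALYSIS AND RESULTS}\label{sec:analysis}

\subsection{Empirical Risk Minimization over a Net}

Before looking at the sample, fix a maximal set $\G\subseteq\F$ such that $\Delta_X(C^f,C^g)\ge\epsilon$ for all distinct $f,g\in\G$. It is finite because $X$ has finitely many clusterings. The learner returns a mapping $\hat f\in\G$ that minimizes $\Delta_S(C^*,C^{\hat f})$.

\begin{lemma}\label{lem:erm}
If $\gamma>0$ and $m\ge\frac8{\gamma^2}\ln\frac{2\,k!\,|\G|}{\delta}$, then with probability at least $1-\delta$,
\[
\Delta_X(C^*,C^{\hat f})\le\inf_{f\in\F}\Delta_X(C^*,C^f)+\epsilon+\gamma .
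\]
\end{lemma}

\begin{proof}
Fix $g\in\G$ and a permutation $\sigma$. By Hoeffding's inequality, the fractions of $S$ and of $X$ on which $C^*\ne\sigma\circ C^g$ differ by more than $\gamma/4$ with probability at most $2e^{-m\gamma^2/8}$. With probability at least $1-\delta$, this happens for none of the $k!\,|\G|$ pairs $(g,\sigma)$. Then $|\Delta_S(C^*,C^g)-\Delta_X(C^*,C^g)|\le\gamma/2$ for all $g\in\G$, and so
\[
\Delta_X(C^*,C^{\hat f})\le\min_{g\in\G}\Delta_X(C^*,C^g)+\gamma .
\]
By maximality, every $f\in\F$ has a $g\in\G$ with $\Delta_X(C^f,C^g)<\epsilon$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Bounding the Net under the Uniqueness Property}

The hypothesis of the theorem is the following condition, which \citet{AB15} adapted from \citet{BBG09}.

\begin{definition}[$(\eta,\epsilon)$-Uniqueness]
A mapping $f$ is $(\eta,\epsilon)$-unique if $C^f$ is unique up to relabeling and every clustering $P$ with $\Delta_X(C^f,P)\ge\epsilon$ has $\COST(f,P)\ge\COST(f,C^f)+\eta$.
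\end{definition}

Decreasing $\eta$ preserves the property, so we assume $0<\eta\le1$.

\begin{lemma}\label{lem:count}
If every mapping in $\F$ is $(\eta,\epsilon)$-unique, then $|\G|\le(150n/\eta)^{\Pdim(\F)}$.
\end{lemma}

\begin{proof}
Let $f,g\in\G$ be distinct. For $a,b,c\in[0,1]$ we have $|(a-c)^2-(b-c)^2|\le2|a-b|$. Applying this to each coordinate in \eqref{eq:cost} gives
\[
|\COST(f,P)-\COST(g,P)|\le2\sum_i\|f_i-g_i\|_1\qquad\text{for every }P.
\]
Now apply the uniqueness of $f$ to $C^g$ and the uniqueness of $g$ to $C^f$, and add:
\[
2\eta\le\big[\COST(f,C^g)-\COST(g,C^g)\big]+\big[\COST(g,C^f)-\COST(f,C^f)\big]\le4\sum_i\|f_i-g_i\|_1 .
\]
Hence $\|f_i-g_i\|_1\ge\eta/(2n)$ for some $i$.

Cover each $F_i$ by at most $(150n/\eta)^{\Pdim(\F)/n}$ balls of radius $\eta/(5n)$. Assign to each $f\in\G$ an $n$-tuple of balls containing $f_1,\dots,f_n$. The balls have diameter less than $\eta/(2n)$, so distinct members of $\G$ receive distinct tuples.
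\end{proof}

\subsection{Sample Complexity of PAC-SRLK}

Substituting Lemma~\ref{lem:count} into Lemma~\ref{lem:erm}, and using $k!\le k^k$, proves the main theorem.

\begin{theorem}\label{thm:main}
Let $\F$ be a class of $(\eta,\epsilon)$-unique mappings from $X$ to $(0,1)^n$. For all $\gamma>0$ and $\delta\in(0,1)$,
\[
m_\F(\epsilon+\gamma,\delta)\le\left\lceil\frac8{\gamma^2}\left(k\ln k+\Pdim(\F)\ln\frac{150n}{\eta}+\ln\frac2\delta\right)\right\rceil .
\]
In particular, for every fixed $c>0$,
\[
m_\F\big((1+c)\epsilon,\delta\big)=\widetilde O\left(\frac{k+\Pdim(\F)+\log(1/\delta)}{\epsilon^2}\right),
\]
where $\widetilde O$ hides the factors $\log k$ and $\log(n/\eta)$.
\end{theorem}

\begin{corollary}
For a class of $(\eta,\epsilon)$-unique linear mappings that send $X\subset\mathbb R^{d_1}$ into $(0,1)^{d_2}$, these bounds hold with $d_1d_2$ in place of $\Pdim(\F)$.
\end{corollary}

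\begin{proof}
Each $F_i$ lies in a vector space of functions of dimension at most $d_1$, so $\Pdim(F_i)\le d_1$ \citep[Theorem~11.4]{AnB99}.
\end{proof}

The next two propositions, proved in the appendix, show that no learner can dispense with the slack $c$ or with the logarithm of $n$.

\begin{proposition}\label{prop:eps}
For infinitely many $k$ there is a class $\F$ of $(k^{-4},\frac12)$-unique mappings with $\Pdim(\F)\le n\le2k$ and $m_\F(\frac12,e^{-k})=\Omega(k^{6/5})$.
\end{proposition}

With $c=0$, the bound for these classes would be $k(\log k)^{O(1)}$.

\begin{proposition}\label{prop:log}
Fix $0<\epsilon\le\frac1{50}$. For infinitely many $n$ there are $k\le\ln n$ and a class $\F$ of $(\frac{\epsilon}{2048k},\epsilon)$-unique mappings into $(0,1)^n$ with $\Pdim(\F)\le n$ and $m_\F(\frac1{20},\frac12)=\Omega(n\log n/\log\log n)$.
\end{proposition}

If only logarithms of $k$ and $1/\eta$ were hidden, the bound for these classes would be $n(\log\log n)^{O(1)}$.

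\section{CONCLUSIONS AND OPEN PROBLEMS}\label{sec:conc}

Under the uniqueness property, mappings with distant clusterings must be distant in some coordinate. This reduces representation learning for $k$-means to a choice from a finite list, and the bound of Ashtiani and Ben-David follows.

Our learner minimizes the empirical error over a net and does not need to know $\eta$. The argument bypasses uniform convergence over all of $\F$, the intermediate step of the original proof, and makes no claim about it. We have not addressed running time, and it would be useful to know for which classes the net can be built efficiently. Another question is how fast the sample complexity must grow as $\gamma/\epsilon$ tends to zero.

\section{APPENDIX}

In this appendix we apply \eqref{eq:cost} to mappings with any Euclidean range. We use the standard identity
\begin{equation}\label{eq:pairs}
|X|\COST(f,P)=\sum_{A}\frac1{|A|}\sum_{\{x,y\}\subseteq A}\|f(x)-f(y)\|_2^2,
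\end{equation}
where $A$ ranges over the nonempty clusters of $P$. Both lower bounds use a random target; averaging then gives a fixed target on which the learner fails. Both also use the following device for breaking ties while keeping the pseudo-dimension small.

\begin{lemma}\label{lem:device}
For $t\in[T]$, let $\phi^t:X\to[\frac14,\frac12]^{n-1}$, and let $C^t$ be a minimizer of $\COST(\phi^t,\cdot)$ with $k$ nonempty clusters. Suppose that, for some $L\ge1$:
\begin{enumerate}
\item[(a)] $\COST(\phi^t,P)<\COST(\phi^t,C^t)+\eta$ implies $\Delta_X(C^t,P)<\epsilon$;
\item[(b)] for each $i$, the set $\{\phi^t_i:t\in[T]\}$ has at most $L$ members, and any two of them differ by at most $\frac1{4L}$ at every point.
\end{enumerate}
Then there is a class $\F$ of $(\eta,\epsilon)$-unique mappings into $(0,1)^n$ with $\Pdim(\F)\le n$ whose $k$-means clusterings are $C^1,\dots,C^T$.
\end{lemma}

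\begin{proof}
In each coordinate, add the constant $\frac{j}{4L}$ to the $j$-th function. This changes no cost. Then append to the $t$-th mapping the coordinate $(kt+C^t(x))/(k(T+2))$. This adds nothing to the cost of $C^t$ and a positive amount to the cost of every other partition, so (a) gives uniqueness. Each coordinate class is now totally ordered pointwise. It therefore cannot shatter two points, and has pseudo-dimension at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
\emph{The class.} Let $q$ be a large integer and $p\in[q^4,2q^4]$ a prime. Put $M=p^2$, $k=qp+2$ and $\beta=\lceil7M/q\rceil$. A \emph{line} is the graph, in the grid $[q]\times\mathbb F_p$, of an affine function over $\mathbb F_p$. There are $M$ lines. Each has $q$ points, two lines share at most one point, and each grid point lies on $p$ lines. The domain $X$ consists of the $M$ lines and three further sets $H_1,H_2,B$, of sizes $M$, $2M-\beta$ and $\beta$. Thus $|X|=4M$.

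A target joins $B$ to either $H_1$ or $H_2$, which produces two \emph{blocks}, and chooses one point on each line. Its clusters are the two blocks and, for each grid point, the lines that chose it. Call the target \emph{valid} if every grid point is chosen.

Given a valid target, let $w$ send each line to its indicator vector. On $2q$ new coordinates, let it send the two blocks to the indicator vectors of two disjoint $q$-sets. Squared distances are then $0$ within a block, $2(q-1)$ between intersecting lines, and $2q$ otherwise. By \eqref{eq:pairs}, the target has $|X|\COST=(q-1)(M-qp)$.

Consider a cluster with $a$ lines, $h_1$ points of the first block and $h_2$ of the second, and let $h=h_1+h_2$. Its contribution to \eqref{eq:pairs} is at least
\[
\frac{(q-1)a(a-1)+2qah+2qh_1h_2}{a+h}\ \ge\
\begin{cases}(q-1)(a-1),&h=0,\\ (q-1)a+(2a+2qh_1h_2)/|X|,&h\ge1.\end{cases}
\]
Suppose that $P$ has $r$ nonempty clusters consisting only of lines, so that $r\le qp+1$. Then $|X|\COST(w,P)$ exceeds the value of the target by at least
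\[
(q-1)(qp-r)+\sum_{\text{clusters with }h\ge1}\frac{2a+2qh_1h_2}{|X|}.
\]
If $r<qp$, this is at least $1$. If $r=qp+1$, one cluster contains both blocks, and it is at least $qM/2-(q-1)\ge1$. If $r=qp$, it is nonnegative, and it is at least $2/|X|$ unless both blocks are clusters of $P$. In that last case $P$ can be relabeled to agree with the target on both blocks and on at least one line, so their distance is less than $2M/|X|=\frac12$.

There are only two distinct mappings $w$. Hence Lemma~\ref{lem:device} applies to the valid targets, with $\phi=\frac14+\frac w8$, $L=2$, $n=qp+2q+1$, $\epsilon=\frac12$ and $\eta=k^{-4}\le2/(64|X|^2)$.

\emph{The lower bound.} Make all the choices in the target uniformly and independently. The target is invalid with probability at most $qp(1-1/q)^p=o(1)$, independently of $S$. Let $m=\lfloor qk/9\rfloor\le M/q$. The sample misses $B$ with probability at least
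\[
\Big(1-\frac{\beta}{3M}\Big)^m\ge e^{-\beta m/M}\ge e^{-8k/9}.
\]
Condition on such a sample, its labels, and any randomness of the learner. This fixes the output clustering $Q$.

Under a fixed relabeling of $Q$, the unseen lines are correct independently, each with probability at most $1/q$. By Hoeffding's inequality, except with probability $k!\,e^{-2M/q^2}=o(1)$, no relabeling gets more than $2M/q$ of them right. Every relabeling then errs on at least $M-3M/q$ lines.

On $H_1\cup H_2\cup B$, the two possible targets disagree on at least $\beta$ points under every relabeling. By the triangle inequality, with probability at least $\frac12$ every relabeling of $Q$ errs on at least $\beta/2>3M/q$ of these points.

When both events occur, $\Delta_X(C^*,Q)>\frac12$, whereas a valid target is realized exactly in $\F$. The learner therefore fails with probability at least $(\frac12-o(1))e^{-8k/9}>e^{-k}$. Finally, $m=\Omega(k^{6/5})$.
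\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
\emph{The targets.} Let $N$ be a large power of two, and let $h_1,\dots,h_N\in\{\pm1\}^N$ be the pairwise orthogonal rows of a Hadamard matrix. Put $J=\lfloor\ln N/(5\ln\ln N)\rfloor$, $k=2J$, $n=2N+1$ and
\[
X=[J]\times[N]\times\{\pm1\}\times\{0,1\}.
\]
Call the first entry $j$ of a point its \emph{group}. For $b\in\{\pm1\}^{J\times N}$, define
\[
u_j=\frac1N\sum_rb_{jr}h_r,\qquad v(j,r,s,0)=sh_r,\qquad v(j,r,s,1)=su_j .
\]
Then $\|u_j\|_2=1$ and $\langle u_j,h_r\rangle=b_{jr}$. The target $D=D^b$ gives a point $x$ of group $j$ the label $(j,\langle v(x),u_j\rangle)\in[J]\times\{\pm1\}$.

\emph{A spectral gap.} First place the groups in orthogonal subspaces, by setting $\psi(x)=e_j\otimes(v(x),1)$. Let $\Psi$ be the matrix with rows $\psi(x)/\sqrt{|X|}$. Let $\Pi_P$ be the orthogonal projection of $\mathbb R^X$ onto the functions that are constant on the clusters of $P$. In the Frobenius norm,
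\[
\COST(\psi,P)=\|\Psi\|_F^2-\|\Pi_P\Psi\|_F^2 .
\]
The matrix $\Psi^\top\Psi$ is block diagonal, with blocks $\frac1J\operatorname{diag}\big(\frac12(I+u_ju_j^\top),1\big)$. So $\Psi\Psi^\top$ has eigenvalue $2/k$ on the range of $\Pi_D$, and its other eigenvalues are at most $1/k$. That is, $\Psi\Psi^\top\preceq(I+\Pi_D)/k$ and $\|\Pi_D\Psi\|_F^2=2$. Writing $\theta(P)=k-\tr(\Pi_D\Pi_P)\ge0$, we get
\begin{equation}\label{eq:gap}
\|\Pi_P\Psi\|_F^2\le2-\theta(P)/k .
\end{equation}
In terms of the nonempty clusters $D_i$ and $P_l$,
\[
\theta(P)=\sum_i\Big(1-\sum_l\frac{|D_i\cap P_l|}{|D_i|}\cdot\frac{|D_i\cap P_l|}{|P_l|}\Big).
\]
Each summand is nonnegative, so for every $i$ some $l$ has $|D_i\cap P_l|\ge(1-\theta(P))|P_l|$. If $\theta(P)<\frac12$, these $k$ indices $l$ are distinct, and hence $\Delta_X(D,P)\le2\theta(P)$.

\emph{The class.} Let $\rho=\epsilon/(64k)$. Round the entries of each $u_j$ toward zero to multiples of $\rho/\sqrt N$, and let $v',\psi',\Psi'$ be the resulting versions of $v,\psi,\Psi$. The target $D$ stays the same. Since $\|\Psi-\Psi'\|_F\le\rho$ and $\|\Pi_P\Psi\|_F\le\sqrt2$, rounding changes each $\|\Pi_P\Psi\|_F^2$ by at most $4\rho$.

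Now set $w(x)=(v'(x),2h_j)\in[-2,2]^{2N}$ for $x$ in group $j$. Within a group, $w$ and $\psi'$ give the same distances. Across groups, squared distances are at least $8N$ under $w$ and at most $2(N+1)$ under $\psi'$. Every cluster of $D$ lies inside a group, so \eqref{eq:pairs} and \eqref{eq:gap} give
\[
\COST(w,P)-\COST(w,D)\ge\COST(\psi',P)-\COST(\psi',D)\ge\theta(P)/k-8\rho .
\]
Let $\phi^b=\frac38+\frac w{16}$ and $\eta=\epsilon/(2048k)$. If the cost of $P$ under $\phi^b$ exceeds the minimum by less than $\eta$, then $\theta(P)<k(256\eta+8\rho)=\epsilon/4$, and so $\Delta_X(D,P)<\epsilon/2$. Choose a minimizer $C^b$ with $k$ nonempty clusters; one exists because splitting a cluster never raises the cost. Then $\Delta_X(D,C^b)<\epsilon/2$, and condition (a) of Lemma~\ref{lem:device} follows from the triangle inequality.

Call $b$ \emph{valid} if all entries of all the $u_j$ are at most $\ln N/\sqrt N$ in absolute value. By Hoeffding's inequality, a uniform $b$ is invalid with probability at most $2JNe^{-(\ln N)^2/2}=o(1)$. Each coordinate of $\phi^b$ depends on at most $J$ rounded entries. As $b$ ranges over the valid choices, that coordinate is therefore one of at most
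\[
(3\ln N/\rho)^J\le(\ln N)^{2J}\le N^{2/5}
\]
functions, and any two of these differ by at most $\ln N/(8\sqrt N)$ at every point. For large $N$, condition (b) thus holds with $L=N^{2/5}$. Let $\F$ be the class given by the lemma.

\emph{The lower bound.} Take $b$ uniform, $C^*=D^b$ and $m=JN/2$. The label of $(j,r,s,0)$ reveals only $b_{jr}$, and the label of $(j,r,s,1)$ reveals nothing. Condition on the sample, its labels and the learner's randomness, and fix $JN/2$ unrevealed signs $b_{jr}$. Under a fixed relabeling of the output, the corresponding points $(j,r,1,0)$ are wrong independently, each with probability at least $\frac12$. By Hoeffding's inequality, except with probability $k!\,e^{-JN/16}=o(1)$, every relabeling makes at least $JN/8$ errors.

Since $|X|=4JN$, the output is then at distance at least $\frac1{16}$ from $C^*$. For valid $b$, the best mapping in $\F$ is at distance less than $\epsilon/2\le\frac1{100}$. As $\frac1{16}>\frac1{20}+\frac1{100}$, the learner fails with probability $1-o(1)$. Finally, $m=\Omega(n\log n/\log\log n)$.
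\end{proof}

\begin{thebibliography}{9}

\bibitem[Anthony and Bartlett(1999)]{AnB99}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Ashtiani(2018)]{A18}
H.~Ashtiani (M.~Zokaei Ashtiani). \emph{A PAC-Theory of Clustering with Advice}. PhD thesis, University of Waterloo, 2018.

\bibitem[Ashtiani and Ben-David(2015)]{AB15}
H.~Ashtiani and S.~Ben-David. Representation learning for clustering: A statistical framework. In \emph{UAI}, 2015. arXiv:1506.05900.

\bibitem[Balcan et~al.(2009)]{BBG09}
M.-F. Balcan, A.~Blum, and A.~Gupta. Approximate clustering without the approximation. In \emph{SODA}, 2009.

\bibitem[Benedek and Itai(1991)]{BI91}
G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem[Cohen et~al.(2015)]{CEMMP15}
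M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem[Haussler(1995)]{H95}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Meil\u{a}(2006)]{M06}
M.~Meil\u{a}. The uniqueness of a good optimum for K-means. In \emph{ICML}, pages 625--632, 2006.

\end{thebibliography}

\end{document}
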